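# Specification sketching for Linear Temporal Logic is NP-complete with one hole and two examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LTL sketch is a formula of Linear Temporal Logic with missing parts, which are to be filled in consistently with positive and negative examples. Lutz, Neider and Roy showed that deciding whether a completion exists is in NP and left the lower bound open. We prove that the problem is NP-complete, even with one proposition, one positive and one negative example, and a single hole, that is, one missing subformula occurring once. For sketches in which only subformulas are missing, with the propositions part of the input, we classify every set of operators as polynomial or NP-complete. We also give a sketching algorithm that is linear in the sample and singly exponential in the sketch. For a single hole and eventually constant examples, its exponential factor is $2^k$, where $k$ counts the temporal operators above the hole. In this case the base 2 is optimal under the Strong Exponential Time Hypothesis.

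**Keywords:** Linear Temporal Logic · Sketching · Computational Complexity

## 1 Introduction

A verification result is only as useful as the specification it refers to, and good temporal specifications are hard to write. Lutz, Neider and Roy [12] proposed *specification sketching* to share this work between an engineer and an algorithm. The engineer writes the parts of an LTL formula that are understood and supplies desired and undesired executions. The algorithm finds the remaining parts.

Such a request may have no solution. For instance, no completion of $\mathbf G\,?$ accepts a word and rejects one of its suffixes. The main theorem of [12] states that deciding whether a solution exists is in NP. Both sketching algorithms of that paper begin by passing this question to a SAT solver, and its hardness is posed as an open problem.

With many placeholders that may be repeated, hardness is elementary, since placeholders can act as propositional variables. This says nothing about sketches with a *single hole*, such as $\mathbf G(\neg p\lor{?})$, which are the motivating case of [12]. Such a sketch is monotone or antitone in its hole, and the hole may be filled by a formula of any size.

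In Section 4, we show that even this case is NP-complete, with one proposition and one example of each sign (Theorem 1). We then locate the boundary of tractability.

- For a single hole, list the operators $\mathbf F,\mathbf G,\mathbf U$ above the hole, innermost first. The class of sketches with a given list is NP-complete if the list starts with $\mathbf U$ and has length at least two. Otherwise it is in P (Theorem 2).
- Suppose that only subformulas are missing and that the propositions are part of the input. For each of the 128 sets of operators a sketch may be restricted to, we determine whether the problem is in P or NP-complete, both for a single hole and for arbitrarily many placeholders (Theorem 3).

In Section 5, we strengthen the upper bound. We give a deterministic algorithm for all sketches, which runs in linear time for each fixed sketch and returns formulas of linear size (Theorem 4). Under the Exponential Time Hypothesis, its dependence on the sketch cannot be made subexponential. For a single hole and eventually constant examples, the strong form of the hypothesis also rules out a smaller base (Theorem 5).

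Sections 2 and 3 contain the definitions, and Section 6 lists open questions.

**Related Work.** The closest work is [12]. From it we take the model, the NP upper bound, and the insight that a missing subformula can take arbitrary truth values on distinct suffixes of the examples. We know of no later lower bound or classification for this problem.

Learning an LTL formula within a given size bound is NP-hard in many settings, as shown by Fijalkow and Lagarde [6], Mascle et al. [14], and Bordais et al. [3]. Ryzhikov et al. [16] prove NP-completeness for fitting temporal path queries to examples. These results bound the size or restrict the language of the unknown formula, whereas sketching does neither. Zhang et al. [18] learn formulas under general syntactic constraints, and Huang and Cleaveland [8] fill a hole with a propositional formula.

Treating a subformula as a quantified proposition is familiar from vacuity detection [1], as is the monotonicity of a single occurrence [10]. Fionda et al. [7] prove NP-completeness of a problem that asks to complete a partially fixed finite trace, using the elementary encoding of SAT mentioned above. Our classification by operators follows the model of Bauland et al. [2] for model checking.

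Finally, our algorithm runs the classical LTL tableau [17] on a graph of treewidth at most two. Linear time for a fixed sketch could also be derived from Lemma 1 and Courcelle's theorem [4], but that theorem gives no singly exponential bound.

## 2 Preliminaries

**Words.** Let $\mathcal P$ be a finite, nonempty set of propositions. We consider infinite words $w$ over $2^{\mathcal P}$. We write $w[t]$ for the letter at position $t\ge0$, $w[t,\infty)$ for the suffix starting there, and $w^+=w[1,\infty)$. A word $uv^\omega$ is *ultimately periodic*. It is *eventually constant* if $v$ can be chosen as one letter. When $\mathcal P=\{p\}$, we write $0$ for $\emptyset$ and $1$ for $\{p\}$.

**Linear Temporal Logic.** Formulas are built from propositions with the unary operators $\neg,\mathbf X,\mathbf F,\mathbf G$ and the binary operators $\land,\lor,\mathbf U$. A word $w$ satisfies $\mathbf X\psi$ if $w^+$ satisfies $\psi$. It satisfies $\psi\,\mathbf U\,\psi'$ if some $w[t,\infty)$ satisfies $\psi'$ and all $w[t',\infty)$ with $t'<t$ satisfy $\psi$. The formulas $\mathbf F\psi$ and $\mathbf G\psi$ require $\psi$ on some suffix and on all suffixes, respectively. The size $|\varphi|$ is the number of nodes in the syntax DAG. A formula can be evaluated on all suffixes of $uv^\omega$ in time $O(|\varphi||uv|)$ [13].

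**Set Splitting.** An instance consists of distinct nonempty sets $E_0,\dots,E_{m-1}\subseteq\{0,\dots,n-1\}$, with $n\ge2$ and $m\ge1$. A *splitting* is a vector $(x_0,\dots,x_{n-1})\in\{0,1\}^n$ such that every given set $E$ satisfies

$$\bigvee_{i\in E}x_i=1\qquad\text{and}\qquad\bigwedge_{i\in E}x_i=0 .$$

Deciding whether a splitting exists is NP-complete [11].

The Exponential Time Hypothesis (ETH) [9] excludes $2^{o(n)}$ algorithms for 3-SAT with $n$ variables. Its strong form (SETH) states that for every $\delta<1$ there is a $d$ such that $d$-SAT cannot be solved in time $O(2^{\delta n})$. Cygan et al. [5] proved that SETH implies the same statement for Set Splitting with sets of size at most $d$.

## 3 Problem Formulation

**LTL sketch.** Following [12], a sketch $\varphi^?$ is a formula that may contain placeholders. Type-0 placeholders stand for formulas, Type-1 placeholders for unary operators, and Type-2 placeholders for binary operators. A *completion* replaces each placeholder by an object of its type, in the same way at all occurrences. Throughout the paper, the substituted formulas are arbitrary LTL formulas over $\mathcal P$.

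A sketch is *single-hole* if it has exactly one placeholder, which is of Type 0 and occurs once in the syntax tree. The path from this hole to the root is the *spine*. The *pattern* is the sequence of labels $\mathbf F,\mathbf G,\mathbf U$ on the spine, read from the hole upwards. For example, $\mathbf G(\neg p\lor\mathbf X\mathbf F\,?)$ has pattern $\mathbf{FG}$.

**Input sample.** A sample $\mathcal S=(P,N)$ consists of two disjoint finite sets of ultimately periodic words, the positive and the negative examples. Its size $|\mathcal S|$ is the sum of $|uv|$ over the examples $uv^\omega$. A formula is *consistent* with $\mathcal S$ if it holds on all of $P$ and on none of $N$.

**Problem 1 (LTL sketch existence).** Given $\varphi^?$ and $\mathcal S$, decide whether some completion of $\varphi^?$ is consistent with $\mathcal S$.

**Problem 2 (LTL sketching).** Compute such a completion, or report that there is none.

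Problem 1 is in NP by [12, Theorem 2], so our completeness proofs only need to establish hardness.

## 4 Existence of a Complete Sketch

We first restate the problem as one of labelling a graph. We then prove the hardness result and the dichotomies.

### 4.1 The suffix graph

Let $W$ be the set of all suffixes of the examples, so that $|W|\le|\mathcal S|$. The *suffix graph* has vertex set $W$ and edges $w\to w^+$. Each of its components is a cycle with trees leading into it.

It is shown in [12] that every subset of $W$ is definable by a formula of polynomial size. The usual characteristic formulas of ultimately periodic words give linear size once their subformulas are shared.

**Lemma 1.** *In time $O(|\mathcal P||\mathcal S|)$, one can compute the suffix graph and a syntax DAG with $O(|\mathcal S|)$ nodes that contains, for each $w\in W$, a formula $\chi_w$ holding on $w$ and on no other word of $W$.*

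*Proof.* Insert the letters occurring in $\mathcal S$ into a binary trie with one level per proposition. This numbers the letters.

For each example $uv^\omega$, take one vertex per position of $uv$, labelled by its letter. The successor of a position is the next one, and the successor of the last position is the first position of $v$. Two positions start the same suffix exactly if they are equivalent in the coarsest partition that refines the labelling and is respected by the successor function. For a single function, this partition can be computed in linear time [15]. The quotient is the suffix graph.

Next, walk down the trie, starting with $p\lor\neg p$ for some $p\in\mathcal P$ and adding one literal as a conjunct at each branching node. With $O(|\mathcal S|)$ nodes in total, this yields for each occurring letter $a$ a formula $\lambda_a$ that holds for $a$ and for no other occurring letter.

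On each cycle, choose a vertex $w=(a_0\cdots a_{\ell-1})^\omega$, where $\ell$ is the length of the cycle, and put

$$\pi=\lambda_{a_0}\land\mathbf X(\lambda_{a_1}\land\cdots\land\mathbf X\lambda_{a_{\ell-1}}),\qquad \chi_w=\pi\land\mathbf G(\neg\pi\lor\mathbf X^\ell\pi).$$

This takes $O(\ell)$ new nodes. The word $w$ satisfies $\chi_w$ because it has period $\ell$. A word of $W$ satisfying $\chi_w$ satisfies $\pi$ at every multiple of $\ell$, so it equals $w$.

For the other vertices, in order of distance to the chosen ones, put $\chi_w=\lambda_{w[0]}\land\mathbf X\chi_{w^+}$. This is correct because $W$ is closed under taking suffixes and $w$ is determined by $w[0]$ and $w^+$. ∎

Hence each $A\subseteq W$ is defined within $W$ by the formula $\bigvee_{w\in A}\chi_w$ of size $O(|\mathcal S|)$, where we use $p\land\neg p$ if $A$ is empty.

Consider a sketch with only Type-0 placeholders. An *assignment* gives each placeholder a function $W\to\{0,1\}$. Reading the placeholders as propositions with these values, every node $\theta$ of the sketch obtains a value $[\theta](w)$ at every $w\in W$. An assignment is a *solution* if the root has value 1 on $P$ and value 0 on $N$. Every completion induces an assignment, and Lemma 1 realizes every assignment by a completion. We obtain the following form of [12, Theorem 1].

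**Observation 1.** *A consistent completion exists if and only if a solution exists. A solution yields a completion in which each substituted formula has size $O(|\mathcal S|)$.*

### 4.2 The hardness result

We reduce from Set Splitting. All examples end in a common word $\gamma$, and the values of the hole on $\gamma$ encode the vector $(x_i)$. A chain of $\mathbf X$-operators copies these values into a prefix that is private to each example. If $\gamma$ has period $n$, one occurrence of the hole thereby supplies as many copies of the vector as we need.

**The sample.** Let $\mathcal P=\{p\}$. Each example is responsible for $g$ of the $m$ sets. We use two versions of the construction:

- Version A has $g=m$ and $\gamma=(10^{n-1})^\omega$.
- Version B has $g=1$ and $\gamma=0^{n-1}10^\omega$.

Put $M=gn$. In both versions, the words $\gamma[i,\infty)$ for $i<n$ are distinct, and $\gamma[t,\infty)=\gamma[t\bmod n,\infty)$ for $t<M$.

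For each $0\le q<m/g$, we create a positive example $\alpha_q$ and a negative example $\beta_q$. Each has the form

$$0^M\;110\,b_10\,b_20\cdots b_s0\;\gamma,$$

where $s=\lceil\log_2(2m/g)\rceil$ and different examples have different bit strings $b_1\cdots b_s$. The tail $\gamma$ starts at position $L=M+2s+3$.

Call the suffixes starting at positions $t<M$ *private*. The factor $11$ occurs exactly once in each example. In a private suffix it occurs at offset $M-t\ge1$ and is followed by the example's bit string. A private suffix therefore determines both its example and $t$, and it equals no suffix starting at a position $\ge M$.

**The sketch.** For $c,a\subseteq W$, identified with their defining formulas from Lemma 1, let

$$\mathrm{Or}(c,a,\psi)=c\,\mathbf U\,(a\land\psi),\qquad \mathrm{And}(c,a,\psi)=\neg\mathrm{Or}(c,a,\neg\psi).$$

Follow the path from $w$ up to and including the first vertex outside $c$. At $w$, these formulas compute the disjunction and the conjunction of $\psi$ over the vertices of this segment that lie in $a$. Our sketch is

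$$\varphi^?=\mathrm{Or}\big(c_3,a_3,\ \mathrm{And}(c_2,a_2,\ \mathrm{Or}(c_1,a_1,\mathbf X^L?))\big).$$

The sets $c_i,a_i$ contain only private suffixes, so we can specify them by positions, separately for each example. In an example with index $q$, a pair $(c,a)$ is in one of three modes:

| mode | positions in $c$ | positions in $a$ |
|---|---|---|
| copy | none | all $t<M$ |
| block | $t<M$ with $t\bmod n\ne n-1$ | $jn+i$ with $0\le j<g$ and $i\in E_{qg+j}$ |
| collect | $t<M-1$ | $jn$ with $0\le j<g$ |

In $\alpha_q$, the pairs $1,2,3$ are in the modes block, collect, copy. In $\beta_q$, they are in the modes copy, block, collect. The whole construction takes polynomial time.

**Lemma 2.** *In both versions, a solution exists if and only if a splitting exists.*

*Proof.* Given an assignment, let $x_i$ be the value of the hole at $\gamma[i,\infty)$ for $i<n$. These words are distinct, so every vector in $\{0,1\}^n$ arises. At position $t<M$ of any example, $\mathbf X^L?$ has value $x_{t\bmod n}$.

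A layer in copy mode preserves the values at all positions $t<M$. A layer in block mode combines, at position $jn$, the values at the positions $jn+i$ with $i\in E_{qg+j}$. A layer in collect mode combines, at position 0, the values at the positions $jn$. Thus

$$[\varphi^?](\alpha_q)=\bigwedge_{j<g}\ \bigvee_{i\in E_{qg+j}}x_i,\qquad [\varphi^?](\beta_q)=\bigvee_{j<g}\ \bigwedge_{i\in E_{qg+j}}x_i .$$

These values are 1 and 0 for all $q$ exactly if $(x_i)$ is a splitting. ∎

Version A has two examples, which gives our main result.

**Theorem 1.** *LTL sketch existence is NP-complete, even for single-hole sketches over one proposition and samples with one positive and one negative example.*

None of these numbers can be lowered unless P = NP. Without placeholders, the problem is formula evaluation. With a single hole and examples of only one sign, monotonicity shows that it suffices to try *true* and *false*.

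### 4.3 The dichotomy for patterns

The reduction applies $\mathbf U$ first and then a second operator of unbounded reach. We now show that both features are needed. The reason is that the values of an $\mathbf F$- or $\mathbf G$-formula change at most once along a word, so the context above it can only test where this change occurs.

**Lemma 3.** *LTL sketching is solvable in polynomial time for single-hole sketches whose pattern has length at most one or starts with $\mathbf F$ or $\mathbf G$.*

*Proof.* Evaluate all subformulas that do not contain the hole. Let $\theta'$ be equal to or above $\theta$ on the spine, and regard $[\theta]$ as an arbitrary function $W\to\{0,1\}$. Induction along the spine gives two facts.

1. The function $[\theta']$ is monotone or antitone in $[\theta]$, according to the parity of the negations applied in between. Its value at $w$ depends only on vertices reachable from $w$.
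2. Suppose that only $\neg,\land,\lor,\mathbf X$ are applied in between, with $d$ occurrences of $\mathbf X$ and negation parity $e$. Then each $[\theta'](w)$ is a constant or equals $[\theta](w[d,\infty))\oplus e$, and we can compute which.

Let $x$ denote the assignment of the hole. If the pattern is empty, Fact 2 shows that each example is always satisfied, is never satisfied, or prescribes one value of $x$. It suffices to check for conflicts.

Otherwise, let $\theta$ be the lowest spine node labelled $\mathbf F$, $\mathbf G$ or $\mathbf U$, and let $y=[\theta]$.

*Step 1.* We replace each example $w$ by an equivalent condition that is true, false, or of the form $y(w')=b$. If the pattern has length one, Fact 2 does this.

In the remaining case, $\theta$ is labelled $\mathbf F$ or $\mathbf G$. List the vertices reachable from $w$ as $w_1,\dots,w_r$, in order of first visit for $\mathbf F$ and in the reverse order for $\mathbf G$. For every $x$, there is a $j\in\{0,\dots,r\}$ with

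$$(y(w_1),\dots,y(w_r))=1^j0^{r-j}.$$

Evaluate the root at $w$ for each of these $r+1$ vectors. They form a chain. By Fact 1, the set of those $j$ that satisfy the example is empty, is everything, or has the form $\{j\ge t\}$ or $\{j<t\}$ with $1\le t\le r$. The last two cases say $y(w_t)=1$ and $y(w_t)=0$, respectively.

*Step 2.* We solve these conditions, rejecting at once if one of them is false. Let $\psi$ be the child of $\theta$ on the spine. By Fact 2, after complementing $x$ if necessary, each value of $\psi$ is a constant or a variable $x(w')$.

If $\theta$ has the form $\mathbf F\psi$ or $c\,\mathbf U\,\psi$, then each $y(w)$ is an explicitly computable disjunction of constants and variables. Set to 0 every variable in a disjunction that must be 0, and set all other variables to 1. Every solution lies pointwise below this assignment, so this assignment is a solution if there is one.

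If $\theta$ has the form $\mathbf G\psi$ or $\psi\,\mathbf U\,c$, then each $y(w)$ is a conjunction of constants and variables, and the dual choice works. Observation 1 supplies the completion. ∎

**Theorem 2.** *Let $\tau\in\{\mathbf F,\mathbf G,\mathbf U\}^*$. If $\tau$ starts with $\mathbf U$ and has length at least two, then LTL sketch existence for single-hole sketches with pattern $\tau$ is NP-complete, even over one proposition. Otherwise it is in P.*

*Proof.* By Lemma 3, only hardness remains. Take Version B and let $\zeta=\mathrm{Or}(c_1,a_1,\mathbf X^L?)$. Since $g=1$, the third layer preserves the value at each example and can be dropped. This leaves $\mathrm{And}(c_2,a_2,\zeta)$, which has pattern $\mathbf{UU}$.

At an example, the segment inspected by the second layer consists of all positions $t<M$, and $a_2$ is false afterwards. Hence $\neg\mathbf F(a_2\land\neg\zeta)$ and $\mathbf G(\neg a_2\lor\zeta)$ have the same values on the examples. Their patterns are $\mathbf{UF}$ and $\mathbf{UG}$.

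Finally, let $a=P\cup N$. No example occurs as a suffix at a positive position of an example. Replacing a sketch $\psi$ by $\mathbf F(a\land\psi)$, $\mathbf G(\neg a\lor\psi)$ or $a\,\mathbf U\,(a\land\psi)$ therefore preserves its values on the examples. These steps append any desired letters to the pattern. ∎

### 4.4 The dichotomies for operator sets

For $O\subseteq\{\neg,\land,\lor,\mathbf X,\mathbf F,\mathbf G,\mathbf U\}$, an *$O$-sketch* is built from propositions and Type-0 placeholders with operators from $O$.

In this subsection, $\mathcal P$ is part of the input. We can then describe a sample by a finite graph of out-degree one in which every vertex is reachable from a vertex marked positive or negative. Give each vertex a proposition of its own, and read off the words starting at the marked vertices. The given graph is the suffix graph of this sample, whose size is polynomial. Further propositions can name any sets of vertices we need.

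**Lemma 4.** *LTL sketch existence is NP-hard for single-hole $\{\mathbf U\}$-sketches.*

*Proof.* We reduce from Set Splitting. Let $r=3n$, and take the path

$$d_1\to e_1\to d_2\to e_2\to\cdots\to d_r\to e_r$$

with a loop at $e_r$. Let $\mathcal T$ consist of $T_+=\{3i+2\mid 0\le i<n\}$ and, for each given set $E$, the sets $\{3i+1\mid i\in E\}$ and $\{3i+3\mid i\in E\}$. For each $T\in\mathcal T$, add two vertices with edges $a_T\to b_T\to d_1$. The vertex $a_{T_+}$ is positive, and the other vertices $a_T$ are negative.

*Choosing the vector.* For each element $i$, write $i_1,\dots,i_6$ for the six consecutive vertices starting at $d_{3i+1}$. Let $B_1$ consist of all vertices $i_1,i_2,i_3$, and let $B_2$ consist of all vertices $i_3,i_4$. Put $\eta=B_2\,\mathbf U\,(B_1\,\mathbf U\,?)$ and $y_l=[\eta](d_l)$. Under an assignment $x$, we have

$$y_{3i+1}=x(i_1)\lor\dots\lor x(i_4),\qquad y_{3i+2}=x(i_3)\lor x(i_4)\lor x(i_5),\qquad y_{3i+3}=x(i_5).$$

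Thus $y_{3i+2}$ implies $y_{3i+1}\lor y_{3i+3}$. Making only $i_3$ true gives the triple $(1,1,0)$, and making only $i_5$ true gives $(0,1,1)$. These choices are independent for different $i$.

*Computing conjunctions.* Let $R_0=W\setminus\{d_1,\dots,d_r\}$. For $1\le j\le r$, let

$$C_j=\{e_l\mid l\ge j\}\cup\{b_T\mid j\notin T\},\qquad R_j=W\setminus\big(\{a_T\mid T\in\mathcal T\}\cup\{d_l\mid l>j\}\big).$$

Define $\eta_0=\eta\,\mathbf U\,R_0$ and $\eta_j=(\eta_{j-1}\,\mathbf U\,C_j)\,\mathbf U\,R_j$. Our sketch is $\eta_r$.

Each of the sets $C_j,R_j$ contains $e_r$ and is thus reached from every vertex. For such a set $C$, the value of $\psi\,\mathbf U\,C$ is the conjunction of $\psi$ over the vertices strictly before the first visit to $C$. We claim that $\eta_j$ has

- value $y_l$ at $d_l$ for $l>j$,
- value $\bigwedge_{l\in T,\,l\le j}y_l$ at $a_T$, and
- value 1 at all other vertices.

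For $j=0$, this holds because the successor of each $d_l$ lies in $R_0$. For $j\ge1$, first consider $\eta_{j-1}\,\mathbf U\,C_j$. The vertices $d_l$ with $l>j$ and $a_T$ with $j\notin T$ keep their values, because they lie outside $C_j$ and their successors lie in it. If $j\in T$, the path from $a_T$ first meets $C_j$ at $e_j$. The vertices strictly between $a_T$ and $e_j$ have value 1, except for $d_j$, which has value $y_j$. So the value at $a_T$ is conjoined with $y_j$.

Applying $\mathbf U\,R_j$ then sets the values on $R_j$ to 1. It preserves the values at the other vertices, because their successors lie in $R_j$. This proves the claim.

*Correctness.* By the claim, $x$ is a solution exactly if $y_{3i+2}=1$ for all $i$ and every given set $E$ satisfies

$$\bigwedge_{i\in E}y_{3i+1}=\bigwedge_{i\in E}y_{3i+3}=0.$$

Given a solution, put $x_i=y_{3i+1}$. Each $E$ contains an $i$ with $x_i=0$. It also contains an $i$ with $y_{3i+3}=0$, which forces $x_i=1$. Conversely, given a splitting, choose the triple $(1,1,0)$ if $x_i=1$ and $(0,1,1)$ otherwise. This yields a solution. ∎

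**Lemma 5.** *LTL sketch existence is NP-hard for $O$-sketches if $O$ is one of $\{\neg,\land\}$, $\{\neg,\lor\}$, $\{\land,\lor,\mathbf X\}$, $\{\land,\mathbf F\}$ and $\{\lor,\mathbf G\}$.*

*Proof.* For $\mathbf U$-free sketches, we have the following *duality*. Exchange $\land$ with $\lor$, $\mathbf F$ with $\mathbf G$, and $P$ with $N$, and complement every letter. The solutions of the new instance are the complements of those of the old one. It thus suffices to treat three sets.

For $\{\neg,\land\}$, write a propositional formula with these connectives, read its variables as placeholders, and take one positive example. A solution exists exactly if the formula is satisfiable.

For $\{\land,\lor,\mathbf X\}$, take $P=\{10^\omega\}$, $N=\{0^\omega\}$ and the sketch

$$\Big(p\land\bigwedge_E\bigvee_{i\in E}\mathbf X\,?_i\Big)\lor\bigvee_E\bigwedge_{i\in E}\mathbf X\,?_i ,$$

where $E$ ranges over a Set Splitting instance. An assignment is a solution exactly if its values at $0^\omega$ form a splitting.

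For $\{\land,\mathbf F\}$, take a path $d_0\to\cdots\to d_{n-1}$ with a loop at its end. For each set $E$, add vertices $\pi_E\to\nu_E\to d_0$, where $\pi_E$ is positive and $\nu_E$ is negative. Put

$$A_i=\{d_i\}\cup\{\pi_E\mid i\in E\}\cup\{\nu_E\mid i\notin E\},\qquad A_E=\{d_i\mid i\in E\},$$

and use the sketch

$$\bigwedge_i\mathbf F(A_i\land{?})\ \land\ \bigwedge_E\mathbf F(A_E\land{?}).$$

Let $x$ be a solution, put $x_i=x(d_i)$, and fix $E$. All conjuncts hold at $\pi_E$. In particular, every given set contains an $i$ with $x_i=1$. The only sets $A_i$ or $A_{E'}$ that contain $\pi_E$ are the $A_i$ with $i\in E$, so all other conjuncts also hold at $\nu_E$. Since $\nu_E$ is negative, the conjunct of some $i\in E$ fails there, and so $x_i=0$. Hence $(x_i)$ is a splitting.

Conversely, given a splitting, set $x(d_i)=x_i$ and let $x$ be 1 elsewhere. At $\pi_E$, the conjunct of each $i$ is witnessed by $\pi_E$ or $\nu_E$, and the remaining conjuncts are witnessed on the path. At $\nu_E$, the conjunct of any $i\in E$ with $x_i=0$ fails. ∎

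These reductions cover all the hard cases.

**Theorem 3.** *Let $O\subseteq\{\neg,\land,\lor,\mathbf X,\mathbf F,\mathbf G,\mathbf U\}$, and let the propositions be part of the input.*

1. *For single-hole $O$-sketches, LTL sketch existence is NP-complete if $\mathbf U\in O$, and in P otherwise.*
2. *For arbitrary $O$-sketches, it is in P if $O$ is contained in one of*
$$\{\neg,\mathbf X,\mathbf F,\mathbf G\},\qquad\{\land,\lor\},\qquad\{\land,\mathbf X,\mathbf G\},\qquad\{\lor,\mathbf X,\mathbf F\},$$
*and NP-complete otherwise.*

*Proof.* Part 1 follows from Lemmas 3 and 4. For Part 2, we begin with the tractable cases.

A $\{\neg,\mathbf X,\mathbf F,\mathbf G\}$-sketch has no placeholder or is single-hole, so evaluation or Part 1 applies.

The value of a $\{\land,\lor\}$-sketch at $w$ is monotone in the placeholder values at $w$ and independent of all others. It suffices to test the assignment that makes every placeholder true exactly on $P$.

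For $\{\land,\mathbf X,\mathbf G\}$, form a graph on pairs of a node and a vertex. It has edges from $(\psi\land\psi',w)$ to $(\psi,w)$ and $(\psi',w)$, from $(\mathbf X\psi,w)$ to $(\psi,w^+)$, and from $(\mathbf G\psi,w)$ to $(\psi,w)$ and $(\mathbf G\psi,w^+)$. The sketch holds at $w$ exactly if every pair of a leaf and a vertex reachable from $(\varphi^?,w)$ has value 1. The positive examples therefore force certain placeholder values to be 1. By monotonicity, it suffices to test the assignment that sets all other values to 0. The set $\{\lor,\mathbf X,\mathbf F\}$ is dual.

Now suppose that $O$ lies in none of the four sets. If $\mathbf U\in O$, Lemma 4 applies. Otherwise $O$ contains $\land$ or $\lor$, and one of the following holds:

- $O$ contains $\neg$;
- $O$ contains both $\land$ and $\lor$, and one of $\mathbf X,\mathbf F,\mathbf G$;
- $O$ contains $\land$ and $\mathbf F$, or it contains $\lor$ and $\mathbf G$.

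In each case, $O$ includes a set from Lemma 5. ∎

## 5 An algorithm to complete an LTL sketch

In all of our reductions, the sketch grows with the instance. We now show that this is unavoidable unless P = NP, for placeholders of all three types.

Call a node *active* if it is a Type-0 placeholder or has one below it. Let $k$ be the number of active nodes labelled by a temporal operator or by a Type-1 or Type-2 placeholder. Let $h$ be the number of Type-0 placeholders, and $h'$ the number of other placeholders.

### 5.1 Algorithm based on dynamic programming

We compute the suffix graph once and try each of the at most $4^{h'}$ choices for the missing operators. Fix one choice, and evaluate the inactive nodes on $W$.

A *table* gives a bit $T(\theta,w)$ to each node $\theta$ and each $w\in W$. It is *locally correct* if it has the true values on inactive nodes, respects the Boolean operators, and satisfies

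$$\begin{aligned}
T(\mathbf X\psi,w)&=T(\psi,w^+),\\
T(\mathbf F\psi,w)&=T(\psi,w)\lor T(\mathbf F\psi,w^+),\\
T(\mathbf G\psi,w)&=T(\psi,w)\land T(\mathbf G\psi,w^+),\\
T(\psi'\,\mathbf U\,\psi,w)&=T(\psi,w)\lor\big(T(\psi',w)\land T(\psi'\,\mathbf U\,\psi,w^+)\big).
\end{aligned}$$

Let $Q$ be the set of active nodes labelled $\mathbf F$, $\mathbf G$ or $\mathbf U$. A vertex $w$ *discharges* a node $\theta=\mathbf F\psi$ or $\theta=\psi'\,\mathbf U\,\psi$ if $T(\theta,w)=0$ or $T(\psi,w)=1$. It discharges $\theta=\mathbf G\psi$ if $T(\theta,w)=1$ or $T(\psi,w)=0$. The next lemma is the standard tableau argument [17].

**Lemma 6.** *A table is the evaluation of the sketch under some assignment if and only if it is locally correct and each node of $Q$ is discharged somewhere on each cycle.*

*Proof.* Evaluations have both properties by the semantics of LTL. Conversely, take the assignment given by the placeholder entries, and show $T(\theta,\cdot)=[\theta]$ by induction on $\theta$. Only the nodes of $Q$ need an argument.

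Let $\theta=\psi'\,\mathbf U\,\psi$. If $[\theta](w)=1$, backward induction from a witness gives $T(\theta,w)=1$. If $T(\theta,w)=1$, then along the path from $w$ the entries of $\theta$ and $\psi'$ are 1 as long as $\psi$ has not held. If $\psi$ never held, $\theta$ would not be discharged on the cycle reached from $w$. Hence $[\theta](w)=1$. The case of $\mathbf F$ is the same, and that of $\mathbf G$ is dual. ∎

Let $K$ consist of $Q$ and the children of the active $\mathbf X$-nodes, so that $|Q|\le|K|\le k$. A *state* is an element of $\{0,1\}^K$. In a locally correct table, all entries at $w$ are determined by the state $\sigma$ at $w^+$ and the placeholder values $z\in\{0,1\}^h$ at $w$. They can be computed in time $O(|\varphi^?|)$. Write $\delta_w(\sigma,z)$ for the resulting state at $w$. Call $(\sigma,z)$ *admissible at $w$* unless $w$ is an example and the root obtains the wrong value.

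*The trees.* Working from the leaves towards the cycles, we compute a set of states $\mathrm{Good}(w)$ for every vertex $w$. A state $\sigma$ belongs to it if, for every predecessor $w'$ of $w$ that is not on a cycle, there is a $z$ such that

$$(\sigma,z)\text{ is admissible at }w'\quad\text{and}\quad\delta_{w'}(\sigma,z)\in\mathrm{Good}(w').$$

Different subtrees interact only through the state at $w$. By induction, $\mathrm{Good}(w)$ therefore consists of exactly those states that extend to locally correct, admissible entries on the trees leading into $w$.

*The cycles.* Consider a cycle $w_0\to\cdots\to w_{\ell-1}\to w_0$. We guess the state $\sigma$ at $w_0$ and traverse the cycle backwards, recording the current state and the nodes discharged so far. Formally, we search a graph on tuples $(i,\sigma,\sigma',R)$, where $0\le i\le\ell$ and $R\subseteq Q$. There is an edge

$$(i+1,\sigma,\sigma',R)\longrightarrow\big(i,\sigma,\delta_{w_i}(\sigma',z),R\cup R'\big)$$

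whenever $(\sigma',z)$ is admissible at $w_i$ and $\delta_{w_i}(\sigma',z)\in\mathrm{Good}(w_i)$. Here $R'$ is the set of nodes discharged by the resulting entries at $w_i$. The cycle is *accepted* if, for some $\sigma$, there is a path from $(\ell,\sigma,\sigma,\emptyset)$ to $(0,\sigma,\sigma,Q)$.

If all cycles are accepted, we read off the values $z$ along the accepting paths and then in the trees. We convert this assignment into formulas by Lemma 1. If no choice of operators succeeds, we report that no completion exists.

**Theorem 4.** *LTL sketching can be solved deterministically, on a random-access machine, in time*

$$O\Big(\big(|\mathcal P|+4^{h'}\,2^h\,8^k\,|\varphi^?|\big)\cdot|\mathcal S|\Big).$$

*Each substituted formula has size $O(|\mathcal S|)$. If all examples are eventually constant, the factor $8^k$ can be replaced by $2^k$.*

*Proof.* By construction, all cycles are accepted exactly if there is a locally correct table that gives the root the required values on the examples and discharges every node of $Q$ on every cycle. Correctness and the size bound follow from Lemma 6 and Observation 1.

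For each choice of operators, a tree vertex requires at most $2^{k+h}$ transitions and a cycle vertex at most $8^k2^h$. Each transition takes time $O(|\varphi^?|)$. If all examples are eventually constant, every cycle is a loop. Accepting paths then have one edge, so it suffices to test the at most $2^{k+h}$ pairs $(\sigma,z)$. ∎

### 5.2 Optimality of the running time

For a single hole, one proposition and eventually constant examples, Theorem 4 gives time $O(2^k|\varphi^?||\mathcal S|)$. Version B of our reduction matches the exponential factor.

**Theorem 5.** *Consider LTL sketch existence for single-hole sketches over one proposition and eventually constant examples.*

1. *Under ETH, it cannot be solved in time $2^{o(k)}\cdot\mathrm{poly}(|\varphi^?|,|\mathcal S|)$.*
2. *Under SETH, it cannot be solved in time $(2-\varepsilon)^k\cdot\mathrm{poly}(|\varphi^?|,|\mathcal S|)$ for any $\varepsilon\in(0,1)$.*

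*Proof.* Version B produces an instance of this kind, of polynomial size, with $k=L+3=n+O(\log m)$.

For Part 1, turn a 3-CNF formula into a Set Splitting instance whose elements are the literals and one further element $\bot$. The sets are the pairs $\{v,\neg v\}$ and the sets $C\cup\{\bot\}$ for the clauses $C$. By complementing a splitting if necessary, we may assume that $\bot$ has value 0, and such splittings are exactly the satisfying valuations. Thus $k$ is linear in the number of variables, and the assumed algorithm would contradict ETH.

For Part 2, fix $d$ and consider sets of size at most $d$. Then $m\le(n+1)^d$, so the assumed algorithm solves Set Splitting in time $(2-\varepsilon)^n n^{O(d)}$. This is $O(2^{\delta n})$ for some $\delta<1$ independent of $d$, which contradicts SETH by the theorem of Cygan et al. [5] stated in Section 2. ∎

## 6 Conclusion and Future Work

LTL sketch existence is NP-complete already for one hole, one proposition and two examples. The difficulty comes from the sketch, since each fixed sketch can be handled in linear time. For a single hole, the problem is polynomial unless the innermost of the operators $\mathbf F,\mathbf G,\mathbf U$ above the hole is $\mathbf U$ and another one follows.

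Three questions remain open. For a single hole and examples with long periods, we only know that the best base lies between 2 (under SETH) and 8. Theorem 3 uses unboundedly many propositions, and the classification over a fixed alphabet may differ. Finally, we have not classified sketches with several placeholders that each occur once.
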